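# ONE TEST VECTOR SUFFICES: A SHORT PROOF OF NOISELESS NESTED ARRAY INTERPOLATION WITH FEW POSITIVE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hücümenoğlu, Sarangi, Rajamäki and Pal proved that one noiseless snapshot of $K\le M$ positive sources, taken by a nested array with $2M$ sensors, has exactly one positive semidefinite Toeplitz completion. This note proves their theorem by evaluating one quadratic form. If a candidate completion first departs from the true signal by $\delta$, then an explicit vector gives its quadratic form the value $-2|\delta|^2$. The argument uses only the definition of positive semidefiniteness. It needs neither the Vandermonde decomposition of the original proof nor the null-vector lemma and linear recurrence of the known elementary proof.

***Index Terms*** — Nested arrays, Positive sources, Toeplitz completion, Annihilating polynomial.

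## 1. INTRODUCTION

A nested array [1] spans the aperture of a uniform linear array (ULA) of $M(M+1)$ elements with only $2M$ sensors. Interpolation asks for the readings that the absent sensors would have produced. For a noiseless snapshot of at most $M$ sources with real amplitudes, these readings are recovered by minimizing the rank of a Toeplitz completion [2]. Hücümenoğlu et al. [3, Theorem 2] showed that, if the amplitudes are also positive, only one completion is positive semidefinite (PSD), so there is nothing to minimize.

Their theorem is an instance of the classical fact that a singular PSD Toeplitz matrix has only one PSD Toeplitz extension of each size [4–6]. Three kinds of proof are available. The proof in [3] decomposes a competing completion into sources by the Carathéodory–Fejér theorem [4, 7] and then compares ranks and ranges. A second kind locates the competing sources with a nonnegative trigonometric polynomial, as in positive sparse recovery [8, 9]. The third avoids competing sources altogether and shows that every PSD completion obeys the same linear recurrence. This is the recursiveness principle of Curto and Fialkow [6]. The shortest version known to me is in Erben [10, Sec. 4], and it is the benchmark for this note.

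**Contributions:** The note proves [3, Theorem 2] at full strength: no noise, $K\le M$ positive sources, and arbitrary directions and separations. The proof invokes no auxiliary result. It writes down a vector on which a wrong completion violates the PSD inequality. Two of its ingredients are classical: Prony's annihilating polynomial (see [11]), and extending a Toeplitz matrix by one pair of corner entries at a time [5]. The contribution is the choice of test vector, which removes the two middle steps of the recurrence proof. I am not aware of an earlier proof in this form, although so short an argument could be folklore.

## 2. PROBLEM FORMULATION

The setting is that of [3], with vectors and matrices indexed from $0$. Let $M\ge1$ and $N=M(M+1)$. In half-wavelength units, the sensors occupy

$$\mathbb S_{\rm nest}=\{0,\dots,M-1\}\cup\{m(M+1)-1:\ 1\le m\le M\}.$$

The second set begins at $M$, so $\{0,\dots,M\}\subseteq\mathbb S_{\rm nest}$. Sources with real spatial frequencies $\omega_1,\dots,\omega_K$ and real amplitudes $x_1,\dots,x_K$ generate

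$$y_m=\sum_{k=1}^K x_ke^{jm\omega_k},\qquad \mathbf y_{\rm full}=[y_0,\dots,y_{N-1}]^T. \tag{1}$$

The array records

$$\mathbf y_{\rm nest}=\mathbf S_{\rm nest}\,\mathbf y_{\rm full}+\mathbf w, \tag{2}$$

where $\mathbf S_{\rm nest}$ keeps the entries indexed by $\mathbb S_{\rm nest}$ and $\mathbf w$ is noise.

For $\mathbf u\in\mathbb C^N$ with $u_0$ real, let $\mathcal T_N(\mathbf u)$ be the matrix with $(l,m)$ entry $u_{l-m}$, where $u_{-m}:=\overline{u_m}$. The PSD completions of the data form the set

$$\mathcal T^+_{\mathbf y_{\rm nest}}=\{\mathcal T_N(\mathbf u):\ \mathbf S_{\rm nest}\mathbf u=\mathbf y_{\rm nest},\ \ \mathcal T_N(\mathbf u)\succeq\mathbf 0\}. \tag{3}$$

Identify a polynomial $q(z)=\sum_m q_mz^m$ of degree less than $N$ with its zero-padded coefficient vector $\mathbf q\in\mathbb C^N$. Since the $x_k$ are real, the formula in (1) also holds for negative $m$. Substituting it gives

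$$\mathbf q^H\mathcal T_N(\mathbf y_{\rm full})\mathbf q=\sum_{l,m}\overline{q_l}\,y_{l-m}\,q_m=\sum_{k=1}^K x_k\,|q(e^{-j\omega_k})|^2. \tag{4}$$

### 2.1. Review of Earlier Uniqueness Proofs

This subsection is for comparison only. The proof in [3] rests on the following result.

**Theorem 1** (Carathéodory–Fejér; see [7, Theorem 1]). *Every $N\times N$ PSD Toeplitz matrix of rank $r$ has entries $\sum_{k=1}^r\lambda_ke^{j(l-m)\omega'_k}$, for some $\lambda_k>0$ and real $\omega'_k$ that are distinct modulo $2\pi$.*

Theorem 1 turns a competing completion into a second set of sources. Vandermonde arguments then match their number, frequencies and amplitudes with the true ones. Proofs by nonnegative trigonometric polynomials shorten the matching, but they still need Theorem 1 to produce the second set of sources.

The recurrence proof is lighter. It is written for real matrices in [10]. Adapted to (3), and shortened by using the known frequencies, it has four steps. Let $\mathcal T_N(\mathbf u)$ be a PSD completion, and let $h(z)=\prod_k(1-e^{j\omega_k}z)$.

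1. The leading blocks of order $K+1$ of $\mathcal T_N(\mathbf u)$ and $\mathcal T_N(\mathbf y_{\rm full})$ agree, so (4) gives $\mathbf h^H\mathcal T_N(\mathbf u)\mathbf h=0$.
2. A null-vector lemma states that $\mathbf T\succeq\mathbf 0$ and $\mathbf h^H\mathbf T\mathbf h=0$ imply $\mathbf T\mathbf h=\mathbf 0$. It is proved by factoring $\mathbf T$, by Cauchy–Schwarz, or, as in [10], by examining a one-parameter family of perturbations of $\mathbf h$.
3. The rows of $\mathcal T_N(\mathbf u)\mathbf h=\mathbf 0$ give the recurrence $\sum_m h_mu_{n-m}=0$. The true signal satisfies the same recurrence.
4. Since $h_0=1$, induction gives $\mathbf u=\mathbf y_{\rm full}$.

All three approaches first establish a structural property of the competing matrix. This suggests a question.

**(Q):** *Can a wrong completion be rejected directly from the definition of a PSD matrix, without first deriving anything about its structure?*

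## 3. POWER OF ONE TEST VECTOR: DECOMPOSITION-FREE UNIQUENESS

The first error of a completion occupies only two corners of a leading block, so it interacts only with the two end coefficients of a test polynomial. A polynomial of degree greater than $K$ can vanish at all the sources and still have both end coefficients prescribed.

**Theorem 2** ([3, Theorem 2]). *In (1)–(2), let $\mathbf w=\mathbf 0$, $x_1,\dots,x_K>0$ and $K\le M$. Then $\mathcal T^+_{\mathbf y_{\rm nest}}=\{\mathcal T_N(\mathbf y_{\rm full})\}$.*

*Proof.* By (4), $\mathcal T_N(\mathbf y_{\rm full})$ is PSD, so it belongs to the set. Let $\mathbf u\ne\mathbf y_{\rm full}$ match the data, and let $n\ge0$ be the first index with $\delta:=u_n-y_n\ne0$. Positions $0,\dots,M$ are observed, so $n>K$. Put

$$q(z)=(1+cz^{\,n-K})\prod_{k=1}^K(1-e^{j\omega_k}z). \tag{5}$$

Then $q_0=1$ and $q_n=c\prod_k(-e^{j\omega_k})$. Choose $c$ so that $q_n=-\delta$.

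By (4), $\mathbf q^H\mathcal T_N(\mathbf y_{\rm full})\mathbf q=0$. The vector $\mathbf q$ is supported on $0,\dots,n$. On these rows and columns, $\mathcal T_N(\mathbf u)$ differs from $\mathcal T_N(\mathbf y_{\rm full})$ only by $\delta$ at $(n,0)$ and by $\bar\delta$ at $(0,n)$. Hence

$$\mathbf q^H\mathcal T_N(\mathbf u)\mathbf q=\overline{q_n}\,\delta\,q_0+\overline{q_0}\,\bar\delta\,q_n=-2|\delta|^2<0, \tag{6}$$

and $\mathcal T_N(\mathbf u)$ is not PSD. $\square$

**What Has Been Removed:** The proof keeps one evaluation of a quadratic form, as in step 1 of Section 2.1, and the choice of a first index plays the role of step 4. Steps 2 and 3 disappear, at the cost of the binomial factor in (5).

The reason is the direction in which $\mathbf h$ is perturbed. In [10], the null vector is perturbed along a coordinate vector. This creates a quadratic term, which must be eliminated by varying the parameter, and a linear term, which yields a recurrence that must then be solved. In (5), $\mathbf h$ is perturbed along its own shift, much as in a Levinson–Szegő update [12]. The perturbed polynomial still annihilates the sources, so only the interpolation error survives in (6).

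The proof also uses less of the hypothesis. It tests $\mathcal T_N(\mathbf u)$ only on polynomials that vanish at every $e^{-j\omega_k}$, that is, on the noise subspace. Positivity of the amplitudes serves only to make the true completion feasible, and the frequencies need not be distinct.

### 3.1. The Same Test Vector with Noisy Data

The noisy feasibility problem is studied by simulation in [3]. As a by-product, the vector (5) gives an error bound for it.

**Proposition 1.** *In (1)–(2), let $x_1,\dots,x_K>0$, $K\le M$ and $\|\mathbf w\|_2\le\epsilon$. If $\mathcal T_N(\mathbf u)\succeq\mathbf 0$ and $\|\mathbf S_{\rm nest}\mathbf u-\mathbf y_{\rm nest}\|_2\le\epsilon$, then*

$$|u_n-y_n|\le2\epsilon\cdot2^{(2K+1)\max(0,\,n-M)},\qquad0\le n<N. \tag{7}$$

*Proof.* Let $\mathbf d=\mathbf u-\mathbf y_{\rm full}$. The triangle inequality gives $|d_n|\le2\epsilon$ for $0\le n\le M$. For $n>M$ with $d_n\ne0$, choose $c$ in (5) so that $q_n=-d_n/|d_n|$. Then $|c|=1$, so $q$ is a product of $K+1$ binomials with coefficients of modulus one, and $\sum_m|q_m|\le2^{K+1}$. Using (4) and separating the two corner entries from the rest,

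$$0\le\mathbf q^H\mathcal T_N(\mathbf u)\mathbf q=\mathbf q^H\mathcal T_N(\mathbf d)\mathbf q\le-2|d_n|+4^{K+1}\max_{0\le m<n}|d_m|.$$

Thus $|d_n|\le2^{2K+1}\max_{0\le m<n}|d_m|$, and (7) follows by induction. $\square$

The bound is linear in $\epsilon$ and independent of the amplitudes and separations. Its constant is crude: it grows exponentially in $n$ and ignores the sensors beyond position $M$. It therefore does not explain the advantage of nested arrays over ULAs observed in [3].

## 4. NUMERICAL EXAMPLES

Both examples are exact and can be checked by hand.

First let $M=2$, so that $N=6$ and $\mathbb S_{\rm nest}=\{0,1,2,5\}$. Two unit sources at $\omega=\pm\pi/2$ give $\mathbf y_{\rm full}=[2,0,-2,0,2,0]^T$. Filling the unobserved positions with zeros gives $\mathbf u=[2,0,-2,0,0,0]^T$, whose first error is $\delta=-2$ at $n=4$. Formula (5) gives $q(z)=(1+2z^2)(1+z^2)=1+3z^2+2z^4$. On the indices $0,2,4$,

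$$\begin{bmatrix}1&3&2\end{bmatrix}\begin{bmatrix}2&-2&0\\-2&2&-2\\0&-2&2\end{bmatrix}\begin{bmatrix}1\\3\\2\end{bmatrix}=-8=-2|\delta|^2.$$

The second example shows that $K\le M$ cannot be relaxed to $K\le M+1$ when $M\ge2$. Take $M+1$ unit sources for which the $e^{j\omega_k}$ are the $(M+1)$th roots of unity. Then $y_m=M+1$ if $M+1$ divides $m$, and $y_m=0$ otherwise. The only multiple of $M+1$ in $\mathbb S_{\rm nest}$ is $0$, so $(M+1)\mathbf I_N$ is a PSD completion. It differs from the true one, because $M+1<N$ and $y_{M+1}\ne0$.

## 5. CONCLUSION

For a noiseless snapshot of $K\le M$ positive sources, uniqueness of the PSD Toeplitz completion follows from the single identity (6). The annihilating polynomial times one binomial rejects every wrong completion at its first error. The same vector gives an error bound linear in the noise level, though with an exponential constant. A bound that reflects the benefit of the outer sensors is not obtained here.
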